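\documentclass[pra,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Vmax}{\mathrm{Var}_{\max}}
\newcommand{\Vshot}{\mathrm{Var}_{\mathrm{shot}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Hardware-efficient learning with quadratically fewer measurement settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Randomized measurements can predict $M$ properties of an $n$-qubit state with whatever controls a device provides. The standard guarantee uses on the order of $\log(M)/\epsilon^2$ experimental runs to reach precision $\epsilon$, and it reprograms the device before each one. We show that for any controls and any bounded estimators, $\bigO(\sqrt{n\log M}/\epsilon)$ measurement settings suffice. For up to $2^n$ observables, the leading term in the number of runs improves at the same time: the worst-case variance is replaced by the projection noise of the actual state. The settings are chosen nonadaptively, and no prior knowledge of the state is needed. We prove a matching lower bound on the number of settings, valid even for adaptive protocols with unlimited repetitions, and show that linear estimators cannot attain it. We apply these results to fidelity estimation with random Clifford circuits and to energy densities of local Hamiltonians.
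\end{abstract}

\maketitle

\textit{Introduction.} An experiment on a quantum device has two costs. One is the number of times the state is prepared and read out, which we call \emph{shots}. The other is the number of different measurements that must be programmed, which we call \emph{settings}. On many platforms a new setting is much more expensive than a repeated shot, and randomized measurement experiments often reuse each setting thousands of times~\cite{toolbox,thrifty}. The general theory uses a fresh setting for every shot. Extending classical shadow tomography~\cite{hkp} to arbitrary controls, Van Kirk, Cotler, Huang and Lukin~\cite{source} proved that $M$ observables can be predicted, up to a chosen bias plus an error $\epsilon$, from
\begin{equation}\label{eq:old}
\bigO\big(\Vmax \log(M)/\epsilon^2\big)
\end{equation}
settings and equally many shots. Here $\Vmax$ is the variance of the single-shot estimator in the worst state.

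Later work has optimized this variance~\cite{caprotti} and has nearly determined the shot complexity at high precision, using a preliminary round of state tomography~\cite{cgz}. For settings, minimal counts have been studied under the requirement of exactly unbiased reconstruction~\cite{minimal,projective}. Reusing random settings and averaging the results works well for unitary $4$-designs, but can be useless for the Clifford group~\cite{thrifty,multishot}. Common randomized measurements make reuse effective when a good approximation of the state is known in advance~\cite{crm,hpfe}. Closest to our approach, Cho and Kim~\cite{bootstrap} reduce the variance in stages to obtain tomography of pure and low-rank states with few settings, and they suggest that the strategy should extend to observables. Zambrano~\cite{zambrano} shows that the estimator may be learned from earlier outcomes without invalidating its error bars.

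In this Letter we improve Eq.~\eqref{eq:old} for arbitrary controls and arbitrary states. For bounded estimators the number of settings falls from order $\epsilon^{-2}$ to order $\epsilon^{-1}$. The term of order $\epsilon^{-2}$ survives only in the number of shots, and its coefficient is the projection noise of the state being measured (Theorem~\ref{thm:main}). We also determine the worst-case number of settings up to a universal constant, jointly in $n$, $M$ and $\epsilon$ (Theorem~\ref{thm:optimal}).

The reason for the improvement is that $n$ qubits can give only a limited number of surprising answers. While reading through the data, we keep a classical model of the state and use it to predict the mean outcome of the next setting. Each wrong prediction moves the model toward the true state in relative entropy, which starts below $n$. Apart from projection noise, the squared prediction errors therefore sum to $\bigO(n)$, however many settings are used. We compute the average of the predictions exactly and sample only the errors. With $S$ settings, the fluctuation is then $\sqrt n/S$ instead of $1/\sqrt S$.

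Two established ideas enter this argument. The first is the use of learned control variates to accelerate Monte Carlo integration~\cite{novak,oates,leluc}. The second is exponentiated-gradient regression~\cite{kw,trw}, whose matrix form underlies online learning of quantum states~\cite{online}.

\vspace{1mm}
\textit{Two sources of noise.} We work in the framework of Ref.~\cite{source}. A device applies a unitary $V$ from a set $\V$ to an $n$-qubit state $\rho$ and reads out a bit string $b$. Fix a distribution $p$ on $\V$ and, for each observable $O_i$, a real kernel $\K_i(V,b)$. These define
\begin{equation}\label{eq:A}
A_{i,V}=\sum_b \K_i(V,b)\,V^\dagger|b\rangle\langle b|V,\qquad \Ot_i=\E_{V\sim p}A_{i,V}.
\end{equation}
The mean of $\K_i$ is $\tr(\rho\Ot_i)$, so its bias is at most $\|O_i-\Ot_i\|_\infty$. We write $\Vmax[\K_i]$ for its largest variance over all states.

The variance of $\K_i$ has two parts. One is the variation of $\tr(\rho A_{i,V})$ from setting to setting. The other is the noise that remains once the setting is fixed.

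\begin{definition}
The shot variance of $\K_i$ in the state $\rho$ is
\[
\Vshot[\K_i]=\E_{V\sim p}\big[\tr(\rho A_{i,V}^2)-\tr(\rho A_{i,V})^2\big].
\]
\end{definition}

We always have $\Vshot\le\Vmax$, and the ratio can be tiny. For example, estimate the magnetization per site of $|0\rangle^{\otimes n}$ by measuring every qubit along one uniformly random axis, with polar angle $\theta$. The usual kernel has conditional mean $3\cos^2\theta$, so its variance is of order one. Its shot variance is only $\bigO(1/n)$.

\vspace{1mm}
\textit{Protocol with a learned model.} Suppose for now that $|\K_i|\le Q$. We draw $V_1,\dots,V_S$ independently from $p$ and repeat each setting $R$ times, for a total of $N=SR$ shots. To predict $O_i$, let $Y_s$ be the average of $\K_i$ over the shots taken with $V_s$, and let $A_s=A_{i,V_s}$. Starting from a fixed full-rank state $\sigma_1$, we perform the following steps for $s=1,\dots,S$:
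\begin{enumerate}
\item Compute the residual $r_s=Y_s-\tr(\sigma_sA_s)$.
\item Record the value $\tr(\sigma_s\Ot_i)+r_s$.
\item Set $\sigma_{s+1}\propto\exp\big(\ln\sigma_s+r_sA_s/(2Q^2)\big)$, normalized to unit trace.
\end{enumerate}
The estimate $\hat o_i$ is the average of the recorded values. Its mean is $\tr(\rho\Ot_i)$, because $\sigma_s$ is independent of $V_s$. All the learning happens in post-processing, so the method applies to data that have already been collected.

Let $D=\tr[\rho(\ln\rho-\ln\sigma_1)]$. The default choice $\sigma_1=I/2^n$ gives $D\le n\ln2$ for every $\rho$, and a good initial guess makes $D$ smaller. Throughout, $0<\delta\le1/2$ and
\[
\Lambda=\ln(4M/\delta),\qquad \ell=\ln(4/\delta).
\]

\vspace{1mm}
\textit{Number of settings and shots.} Our main guarantee, proved in Appendix~\ref{app:protocol}, separates the two costs.

\begin{theorem}\label{thm:main}
Consider any controls $\V$, any distribution $p$, and kernels with $|\K_i|\le Q$. For every state $\rho$ and all $S,R\ge1$, with probability at least $1-\delta$ we have $|\hat o_i-\tr(\rho O_i)|\le\|O_i-\Ot_i\|_\infty+\epsilon_i$ for all $i$, where
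\begin{equation}\label{eq:main}
\epsilon_i=5\sqrt{\frac{\Vshot[\K_i]\,\Lambda}{N}}+\frac{9Q\sqrt{(D+\Lambda)\Lambda}}{S}.
\end{equation}
The same estimates also satisfy this statement with
\begin{equation}\label{eq:safe}
\epsilon_i=10\sqrt{\frac{\Vmax[\K_i]\,\Lambda}{S}}+\frac{9Q\Lambda}{S}.
\end{equation}
\end{theorem}

Up to constants, Eq.~\eqref{eq:safe} with $R=1$ is Theorem~1 of Ref.~\cite{source}, in the detailed form proved in its appendix. The improvement is Eq.~\eqref{eq:main}, which reaches precision $\epsilon$ with
\begin{align}
S&=\bigO\big(Q\sqrt{(n+\Lambda)\Lambda}/\epsilon\big),\label{eq:S}\\
N&=\bigO\big(\max_i\Vshot[\K_i]\,\Lambda/\epsilon^2\big)+S.\label{eq:N}
\end{align}
For $\epsilon\ll(\Vmax/Q)\sqrt{\Lambda/(n+\Lambda)}$, this is far fewer settings than Eq.~\eqref{eq:old} requires, and at most the same order of shots. The comparison is simplest for the optimized sampling distribution of Ref.~\cite{source}, whose variance bound is $Q^2$. Its budget of $N_0\sim Q^2\Lambda/\epsilon^2$ settings becomes $\bigO(\sqrt{nN_0})$ whenever $\Lambda=\bigO(n)$.

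For very large families of observables, it is better to train one model on all of them. The number of settings then stops growing with $M$, at the price of more repetitions.

\begin{theorem}\label{thm:pooled}
For any controls and any $M$, with probability at least $1-\delta$ we can predict all $\tr(\rho O_i)$ to within $\|O_i-\Ot_i\|_\infty+\epsilon$ in either of the following cases.

(a) We have $|\K_i|\le Q$, $R\ge S\Lambda$, and
\[
\epsilon=10Q\sqrt{(D+\ell)\min(\Lambda,S)}/S.
\]

(b) We have $\Vmax[\K_i]\le v$ and, for a universal constant $C$,
\[
S\ge Cv(D+\ell)/\epsilon^2,\qquad R\ge Cv^2\ln(4MS/\delta)/\epsilon^4.
\]
\end{theorem}

Part (b) needs no bound on the kernels. As far as settings are concerned, it replaces $\log M$ by $n$ in Eq.~\eqref{eq:old}. Unbounded kernels also gain in their dependence on $\epsilon$, provided they have more than two moments (see Appendix~\ref{app:tails}).

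\begin{corollary}\label{cor:moments}
Let $t\ge2$, and suppose that $\E|\K_i|^t\le\kappa^t$ in every state. For $\epsilon\le\kappa$, the error $\|O_i-\Ot_i\|_\infty+\epsilon$ is achieved for all $i$, with probability at least $1-\delta$, using
\[
S=\bigO\big((\kappa/\epsilon)^{t/(t-1)}\sqrt{(n+\Lambda)\Lambda}\big)
\]
settings and the number of shots in Eq.~\eqref{eq:N}. The exponent $t/(t-1)$ cannot be lowered.
\end{corollary}

\vspace{1mm}
\textit{Optimality.} To compare our protocol with all others, we consider the worst case over controls $\V$ and over lists of $M$ observables $O_i=\Ot_i$ whose kernels, for a common $p$, are bounded by $1$. Let $\epsilon^*(n,M,S)$ be the best error that can be guaranteed for all $M$ predictions, with probability $2/3$ on every state, using $S$ settings. The protocol may choose its settings adaptively, repeat them without limit, and process the data in any way.

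\begin{theorem}\label{thm:optimal}
There are constants $c,n_0>0$ such that, for $n\ge n_0$, $1\le S\le2^{cn}$ and every $M\ge1$,
\begin{equation}\label{eq:optimal}
\epsilon^*(n,M,S)=\Theta\left(\frac{\sqrt{\min(n,S)\min(\log 2M,S)}}{S}\right).
\end{equation}
The lower bound holds with $\V$ a set of local Pauli bases. If all $3^n$ local Pauli bases are available, it still holds up to a factor $\bigO(\log 2S)$.
\end{theorem}

In this range, the optimal number of settings for small $\epsilon$ is therefore of order
\[
\min\left\{\frac{\log 2M}{\epsilon^2},\ \frac{\sqrt{n\log 2M}}{\epsilon},\ \frac{n}{\epsilon^2}\right\}.
\]
The first entry is Eq.~\eqref{eq:old}. The proof, in Appendix~\ref{app:lower}, stores many weak signals in a stabilizer group and arranges that a local basis can read only one of them.

The gain cannot be obtained by tuning the kernels or the distribution $p$. Call a protocol \emph{linear} if it chooses its settings, its shot counts and functions $f_1,f_2,\dots$ before the experiment, possibly at random, and outputs the sum $\sum_j f_j(b_j)$ over the shots. This class contains the empirical averages of Ref.~\cite{source}, their multi-shot and derandomized~\cite{derand} versions, and common randomized measurements with a fixed prior.

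\begin{proposition}\label{prop:linear}
Let $n$ and $S$ be as in Theorem~\ref{thm:optimal}. Each statement below holds for some set of local Pauli bases and a single observable with kernel values $\pm1$.

(a) There is a family of states with $\Vshot=0$ such that every linear protocol with $S$ settings, on some state of the family, errs by more than $1/(8\sqrt{S+1})$ with probability greater than $1/10$.

(b) Any protocol that uses a fixed list of $S$ settings and succeeds with probability $2/3$ on every state has error $\Omega(\sqrt{\min(n,S)/S})$.
\end{proposition}

Thus both nonlinear processing and random settings are needed. Part (a) also separates the protocols in their number of shots. On these states our error with $R=1$ is $\bigO(\sqrt n/N)$, while every linear protocol has error $\Omega(1/\sqrt N)$.

\vspace{1mm}
\textit{Applications.} We give two applications, with details in Appendix~\ref{app:applications}. The first is fidelity estimation with uniformly random $n$-qubit Clifford circuits. Helsen and Walter~\cite{thrifty} showed that, for a stabilizer state, the average over $R$ repetitions of a circuit has variance $2+\bigO(2^{-n})$ for every $R$. Their estimator consequently needs order $\epsilon^{-2}$ circuits. From the same kind of data, we estimate the fidelities of an arbitrary state with any $M$ pure targets using
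\begin{equation}\label{eq:clifford}
S=\bigO\Big(4^{\sqrt{\log_2(1/\epsilon)}}\,\sqrt{(n+\Lambda)\Lambda}/\epsilon\Big)
\end{equation}
circuits and $\bigO(\Lambda/\epsilon^2)+S$ shots. The circuit count scales as $\epsilon^{-1-o(1)}$, and the state need not be close to any target.

The second application is an energy density $\frac1J\sum_{j=1}^J H_j$, where each term acts on $k$ qubits and has a local kernel bounded by $Q$. An example is the $U(1)$ lattice gauge theory under global $SU(2)$ control studied in Ref.~\cite{source}. Here the model can be a collection of $k$-qubit matrices. Each update takes $\bigO(J8^k)$ arithmetic operations, and $\bigO(Q\sqrt{(k+\Lambda)\Lambda}/\epsilon)$ settings suffice for any system size. Suppose also that, given the setting, each local estimate is correlated with only a bounded number of others. Then $\bigO(1/(J\epsilon^2)+1/\epsilon)$ shots suffice for fixed $k$, $Q$ and $\delta$. A budget of this form appears in Ref.~\cite{zambrano} under an assumption of extensive variance. Our condition concerns only correlations within a setting, so it permits the system-wide correlations that a random global field creates.

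\vspace{1mm}
\textit{Discussion.} The noise caused by choosing measurements at random can be removed to leading order in post-processing. For bounded kernels, what remains costs a number of settings linear in $1/\epsilon$, and Theorem~\ref{thm:optimal} fixes its dependence on the system size and on the number of observables.

Our results have three limitations. The optimality is in the worst case, and particular controls or observables can need far fewer settings. For $\log M\gg n$, our optimal setting count uses more shots than Eq.~\eqref{eq:N}, and we do not know whether this is necessary. Finally, for general observables the post-processing manipulates $2^n\times2^n$ matrices. It would be useful to find efficient models beyond the local case, for instance from tensor networks.

\clearpage
\onecolumngrid
\appendix
\setcounter{secnumdepth}{3}
\begin{center}\textbf{\Large Appendix}\end{center}

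The appendices are organized as follows. Appendix~\ref{app:protocol} analyzes the protocol and proves Theorems~\ref{thm:main} and~\ref{thm:pooled}(a). Appendix~\ref{app:tails} treats unbounded kernels, proving Corollary~\ref{cor:moments} and Theorem~\ref{thm:pooled}(b). Appendix~\ref{app:lower} proves the lower bounds, and Appendix~\ref{app:applications} derives the two applications. We write $D(\tau\|\sigma)=\tr[\tau(\ln\tau-\ln\sigma)]$, and $\E_{s-1}$ for the expectation conditioned on the data from the first $s-1$ settings.

\section{\label{app:protocol}Predicting observables with a learned model}

We analyze a slightly more general procedure, with $Q$ scaled to $1$. In round $s$ we receive Hermitian matrices $A_{i,s}$ with $\|A_{i,s}\|_\infty\le1$ and numbers $Y_{i,s}\in[-1,1]$, for $i=1,\dots,M$. The rounds are independent and identically distributed, and the means $\bar A_i=\E A_{i,s}$ are known. Define
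\begin{equation}\label{eq:procedure}
r_{i,s}=Y_{i,s}-\tr(\sigma_sA_{i,s}),\qquad
\sigma_{s+1}\propto\exp\Big(\ln\sigma_s+\tfrac12r_{j,s}A_{j,s}\Big),\qquad
\hat o_i=\frac1S\sum_{s=1}^S\big[\tr(\sigma_s\bar A_i)+r_{i,s}\big],
\end{equation}
where $j$ is the first index maximizing $|r_{j,s}|$. For $M=1$ this is the protocol of the main text. For the analysis, fix any comparison state $\tau$ and put
\[
\xi_{i,s}=Y_{i,s}-\tr(\tau A_{i,s}),\qquad \alpha_s=\max_ir_{i,s}^2,\qquad \beta_s=\max_i\xi_{i,s}^2,\qquad W=\E\beta_s .
\]
Both $\alpha_s$ and $\beta_s$ lie in $[0,4]$.

\subsection{The total prediction error}

The following is the usual relative-entropy argument for exponentiated gradient~\cite{kw,trw}.

\begin{lemma}\label{lem:regret}
For every data sequence, $\sum_s\alpha_s\le2\sum_s\beta_s+8D(\tau\|\sigma_1)$.
\end{lemma}

\begin{proof}
Write $A,r,\xi$ for $A_{j,s},r_{j,s},\xi_{j,s}$. The Golden--Thompson inequality and Hoeffding's lemma give
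\[
\ln\tr\exp(\ln\sigma_s+rA/2)\le\ln\tr(\sigma_se^{rA/2})\le\frac r2\tr(\sigma_sA)+\frac{r^2}8 .
\]
Since $\tr[(\tau-\sigma_s)A]=r-\xi$ and $2r\xi\le r^2+\xi^2$, it follows that
\[
D(\tau\|\sigma_{s+1})-D(\tau\|\sigma_s)\le-\frac r2(r-\xi)+\frac{r^2}8\le-\frac{r^2}8+\frac{\xi^2}4\le-\frac{\alpha_s}8+\frac{\beta_s}4 .
\]
Sum over $s$ and use $D(\tau\|\sigma_{S+1})\ge0$.
\end{proof}

\subsection{From prediction errors to estimation errors}

We need three standard martingale bounds; for the third, compare Ref.~\cite{bercu}.

\begin{lemma}\label{lem:martingale}
Let $z_s$ be a bounded real function of the first $s$ rounds, and fix $a,\lambda>0$. Each of the following fails with probability at most $e^{-a}$, where the first two assume $z_s\in[0,1]$:
\begin{align}
\sum_sz_s&\le2\sum_s\E_{s-1}z_s+a,\label{eq:m1}\\
\sum_s\E_{s-1}z_s&\le2\sum_sz_s+2a,\label{eq:m2}\\
\sum_s(z_s-\E_{s-1}z_s)&\le\frac a\lambda+\frac\lambda2\sum_s(z_s^2+\E_{s-1}z_s^2).\label{eq:m3}
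\end{align}
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. For all real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. Indeed, use $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, and $e^x\le1+x+x^2/2$ for $x<0$. Hence each of
\[
e^{z_s-2\E_{s-1}z_s},\qquad e^{\frac12\E_{s-1}z_s-z_s},\qquad e^{\lambda(z_s-\E_{s-1}z_s)-\frac{\lambda^2}2(z_s^2+\E_{s-1}z_s^2)}
\]
has conditional expectation at most one. Apply Markov's inequality to the product over $s$.
\end{proof}

\begin{proposition}\label{prop:general}
For any fixed $\tau$, with probability at least $1-\delta$,
\begin{equation}\label{eq:general}
\max_i|\hat o_i-\E Y_{i,1}|\le\frac1S\sqrt{\min(\Lambda,S)\big(24SW+48D(\tau\|\sigma_1)+72\ell\big)} .
\end{equation}
\end{proposition}

\begin{proof}
The state $\sigma_s$ is determined by the earlier rounds, so $\E_{s-1}r_{i,s}=\E Y_{i,1}-\tr(\sigma_s\bar A_i)$. Therefore
\[
S(\hat o_i-\E Y_{i,1})=\sum_s(r_{i,s}-\E_{s-1}r_{i,s})=:Z_i .
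\]
Let $B=8SW+16D(\tau\|\sigma_1)+24\ell$, which is not random. Apply Eq.~\eqref{eq:m1} to $\beta_s/4$ and Eq.~\eqref{eq:m2} to $\alpha_s/4$, both with $a=\ell$. Except with probability $\delta/2$, we obtain $\sum_s\beta_s\le2SW+4\ell$ and $\sum_s\E_{s-1}\alpha_s\le2\sum_s\alpha_s+8\ell$. By Lemma~\ref{lem:regret}, these imply
\begin{equation}\label{eq:budget}
\sum_s\alpha_s\le B/2,\qquad\sum_s\E_{s-1}\alpha_s\le B .
\end{equation}
Next apply Eq.~\eqref{eq:m3} to the $2M$ sequences $\pm r_{i,s}$, with $a=\Lambda$ and $\lambda=\sqrt{4\Lambda/(3B)}$. Except with a further probability $\delta/2$, every $i$ satisfies
\[
|Z_i|\le\Lambda/\lambda+3\lambda B/4=\sqrt{3\Lambda B}.
\]
Equation~\eqref{eq:budget} and the Cauchy--Schwarz inequality also give $|Z_i|\le\sqrt{SB/2}+\sqrt{SB}\le\sqrt{3SB}$. The smaller of these two bounds gives Eq.~\eqref{eq:general}.
\end{proof}

\subsection{Guarantees for bounded kernels}

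\begin{proof}[Proof of Theorem~\ref{thm:main}]
By rescaling we may take $Q=1$. Apply Proposition~\ref{prop:general} to each observable separately, with failure probability $\delta/M$. Both logarithms in Eq.~\eqref{eq:general} then equal $\ln(4M/\delta)$. The mean of $Y_s$ is $\tr(\rho\Ot_i)$, which is within $\|O_i-\Ot_i\|_\infty$ of the target.

First take $\tau=\rho$. Given $V_s$, the $R$ shots are independent with mean $\tr(\rho A_s)$, so $W=\Vshot[\K_i]/R$. Since $\sqrt{24}<5$ and $\sqrt{72}<9$, we obtain Eq.~\eqref{eq:main}.

Now take $\tau=\sigma_1$, so that the relative entropy vanishes. Let $b$ and $b'$ be outcomes of the same random setting $V$ on $\rho$ and on $\sigma_1$. Let $\bar o$ be the mean of $\K_i$ in the state $(\rho+\sigma_1)/2$. By Jensen's inequality,
\[
W\le\E\big(\K_i(V,b)-\K_i(V,b')\big)^2\le2\E(\K_i(V,b)-\bar o)^2+2\E(\K_i(V,b')-\bar o)^2 .
\]
The right side is four times the variance in the state $(\rho+\sigma_1)/2$. Thus $W\le4\Vmax[\K_i]$, which gives Eq.~\eqref{eq:safe}.
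\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pooled}(a)]
Again take $Q=1$. Run Eq.~\eqref{eq:procedure} on all observables together and choose $\tau=\rho$. Hoeffding's inequality gives $\Pr[\xi_{i,s}^2>u]\le2e^{-Ru/2}$, so
\[
W\le\int_0^\infty\min(1,2Me^{-Ru/2})\,du=\frac{2\ln(2eM)}R\le\frac{2\Lambda}R .
\]
Hence $SW\le2\le\ell$, and the last bracket in Eq.~\eqref{eq:general} is at most $96(D+\ell)$.
\end{proof}

\section{\label{app:tails}Unbounded kernels}

\subsection{Clipping}

Suppose that $\E|\K_i|^t\le\kappa^t$ in every state, and clip $\K_i$ to the interval $[-Q,Q]$. Its value changes by at most $|\K_i|^t/Q^{t-1}$. Its mean in every state, and therefore $\Ot_i$ in operator norm, changes by at most $\kappa^t/Q^{t-1}$. Clipping is $1$-Lipschitz, so it increases neither $\Vshot$ nor $\Vmax$.

A variance bound $\Vmax[\K_i]\le v$ can be put in this form. The means in two states differ by at most $2\sqrt v$, since the variance in their equal mixture is at least the square of half the difference. After subtracting the mean in one fixed state, we thus have $\E\K_i^2\le5v$ in every state. In particular, clipping at $Q=10v/\epsilon$ and using Eq.~\eqref{eq:safe} recovers Eq.~\eqref{eq:old} with no boundedness assumption.

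\begin{proof}[Proof of Corollary~\ref{cor:moments}]
Clip at $Q=(2\kappa^t/\epsilon)^{1/(t-1)}$, which adds a bias of at most $\epsilon/2$. Apply Theorem~\ref{thm:main} with precision $\epsilon/2$, and note that $2Q/\epsilon=(2\kappa/\epsilon)^{t/(t-1)}$.

For the lower bound, let $\epsilon\le1/3$, $m=\lfloor(3\epsilon)^{-t/(t-1)}\rfloor$ and $n=\lceil\log_2(m+1)\rceil$. For $j=1,\dots,m$, let $V_j$ measure in the basis made of the computational state $|j\rangle$ and the Fourier basis of the remaining computational states. Take $p$ uniform and $O=3\epsilon\sum_{j=1}^m|j\rangle\langle j|$. This observable has a kernel equal to $3\epsilon m$ when $V_j$ returns $|j\rangle$, and zero otherwise. Its $t$th moment is at most $(3\epsilon m)^t/m\le1$ in every state.

The states $|0\rangle$ and $|j\rangle$ have expectation values $0$ and $3\epsilon$, and they produce identically distributed data until $V_j$ is used. A protocol that succeeds with probability $2/3$ must therefore, on $|0\rangle$, use each $V_j$ with probability at least $1/3$. Hence $S\ge m/3$. Since $n=\bigO(\log(1/\epsilon))$, no smaller exponent is possible.
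\end{proof}

\subsection{Removing the dependence on the number of observables}

\begin{proof}[Proof of Theorem~\ref{thm:pooled}(b)]
We may assume $v>0$. Center the kernels as above and clip them at $Q=30v/\epsilon$. Apart from a known multiple of the identity, this changes each $\Ot_i$ by at most $\epsilon/6$. Let $A_{i,s}$, $\bar A_i$, $Y_{i,s}$ and $r_{i,s}$ refer to the clipped kernels, and put
\[
u_{i,s}=\tr[(\rho-\sigma_s)A_{i,s}],\qquad h_{i,s}=\tr(\sigma_sA_{i,s}^2)/Q,\qquad g_s=\max_i\big(|u_{i,s}|-h_{i,s}\big)_+\in[0,2Q].
\]
We use a different update. Choose $j$ maximizing $|r_{j,s}|-h_{j,s}$. If the maximum is positive, set $\sigma_{s+1}\propto\exp(\ln\sigma_s+\operatorname{sgn}(r_{j,s})A_{j,s}/Q)$. Otherwise keep $\sigma_s$. We output $\tr(\bar\sigma\Ot_i)$, where $\bar\sigma=\frac1S\sum_s\sigma_s$.

Let $\zeta=\epsilon/12$. If $R\ge2Q^2\ln(4MS/\delta)/\zeta^2$, Hoeffding's inequality gives $|r_{i,s}-u_{i,s}|\le\zeta$ for all $i,s$, except with probability $\delta/2$. Assume this event. By Golden--Thompson and $e^x\le1+x+x^2$ on $[-1,1]$, an update lowers $D(\rho\|\sigma_s)$ by at least
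\[
\big(\operatorname{sgn}(r_{j,s})u_{j,s}-h_{j,s}\big)/Q\ge(g_s-2\zeta)/Q .
\]
The bound $(g_s-2\zeta)/Q$ also holds when there is no update, since then $g_s\le\zeta$. Thus $\sum_sg_s\le QD+2\zeta S$. By Eq.~\eqref{eq:m2}, except with a further probability $\delta/4$,
\[
\sum_s\E_{s-1}g_s\le2QD+4\zeta S+4Q\ell .
\]
Since $\E_{s-1}h_{i,s}\le5v/Q=\epsilon/6$, we have $|\tr[(\rho-\sigma_s)\bar A_i]|\le\E_{s-1}g_s+\epsilon/6$ for every $i$. Averaging over $s$ and undoing the clipping in both states gives
\[
|\tr[(\rho-\bar\sigma)\Ot_i]|\le\frac\epsilon3+\frac\epsilon6+4\zeta+\frac{Q(2D+4\ell)}S .
\]
This is at most $\epsilon$ once $S\ge6Q(2D+4\ell)/\epsilon$.
\end{proof}

\section{\label{app:lower}Lower bounds on the number of settings}

We follow Bakhvalov's method for lower bounds in numerical integration~\cite{novak}, which hides independent signs in the quantity being averaged. To use it here, we must store the signs in an $n$-qubit state in such a way that the whole outcome distribution of a setting reveals at most one bit about them.

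\subsection{States that reveal one number per basis}

\begin{lemma}\label{lem:code}
Let $\nu=\lfloor n/50\rfloor\ge1$. There is a Clifford unitary $U$ such that each local Pauli basis diagonalizes at most one of the operators $G_a=U(Z^a\otimes I)U^\dagger$ with $a\in\F_2^\nu\setminus\{0\}$.
\end{lemma}

\begin{proof}
For uniformly random $U$ and $a\ne0$, the operator $G_a$ is, up to sign, a uniformly random nonidentity Pauli string. By Hoeffding's inequality it has weight at most $2n/3$ with probability at most $e^{-n/72}$. Since $2^\nu e^{-n/72}<1$, some $U$ makes all these weights exceed $2n/3$. Suppose that distinct nonzero $a,a'$ give operators diagonal in the same local basis. Then each qubit lies in the support of either none or two of $G_a$, $G_{a'}$ and $G_{a+a'}$. Their weights sum to at most $2n$, a contradiction.
\end{proof}

For a distribution $\mu$ on $\F_2^\nu$, write $\hat\mu(a)=\E_{y\sim\mu}(-1)^{a\cdot y}$ and define the state
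\begin{equation}\label{eq:states}
\rho_\mu=U\Big(\sum_y\mu(y)|y\rangle\langle y|\otimes\frac I{2^{n-\nu}}\Big)U^\dagger=2^{-n}\sum_a\hat\mu(a)G_a .
\end{equation}
Only Pauli strings that are diagonal in a local basis affect its outcomes. By Lemma~\ref{lem:code}, the outcome distribution of any local Pauli basis on $\rho_\mu$ is thus a known function of at most one coefficient $\hat\mu(a)=\tr(\rho_\mu G_a)$ with $a\neq0$, and the basis determines $a$.

\subsection{Storing many signs}

Part (a) of the next lemma is an explicit analogue of a property of random polytopes~\cite{lprt}. It uses the standard algebraic construction of four-wise independent signs~\cite{abi}.

\begin{lemma}\label{lem:signs}
Let $q,m\ge1$ be integers and $L=q2^m$. In each case below there are distinct nonzero $a_1,\dots,a_L\in\F_2^\nu$ and distributions $\mu_x$ with $\hat\mu_x(a_l)=\gamma x_l$ for all $l$.

(a) If $q+2m\le\nu$, this holds for every $x\in\{\pm1\}^L$, with $\gamma=\sqrt{q/(3L)}$.

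(b) If $q(m+1)\le\nu$, this holds for all but a fraction $1/1536$ of the $x\in\{\pm1\}^L$, with $\gamma=\sqrt{q/(2L\ln(3072L))}$. Moreover, every coefficient $\hat\mu_x(a)$ is a constant times a product of coordinates of $x$, where the constant and the set of coordinates depend only on $a$.
\end{lemma}

\begin{proof}
(a) Identify $\F_{2^m}$ with $\F_2^m$. Four vectors of the form $(z,z^3)$ sum to zero only if they are equal in pairs. This is clear if $z_1=z_2$. Otherwise, the identity $z_1^3+z_2^3=(z_1+z_2)^3+z_1z_2(z_1+z_2)$ shows that the pairs $\{z_1,z_2\}$ and $\{z_3,z_4\}$ have the same sum and product, so they coincide. For real $\theta_z$ and uniform $y\in\F_2^{2m}$, the function $F(y)=\sum_z\theta_z(-1)^{(z,z^3)\cdot y}$ therefore satisfies
\begin{equation}\label{eq:fourth}
\E F^2=\|\theta\|_2^2,\qquad\E F^4\le3\|\theta\|_2^4 .
\end{equation}
H\"older's inequality gives $\E|F|\ge\|\theta\|_2/\sqrt3\ge\gamma\|\theta\|_1$.

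Index the signs by $l=(j,z)$ with $1\le j\le q$. Set $a_l=(e_j,z,z^3)$, padded with zeros, where $e_j$ is the $j$th unit vector of $\F_2^q$. Given $\theta\in\mathbb R^L$, let $F_j$ be the function above for its $j$th block. Choose the $2m$ shared bits so that $\sum_j|F_j|\ge\gamma\|\theta\|_1$, and then choose the first $q$ bits to match the signs of the $F_j$. This shows that
\[
\max_{y\in\F_2^\nu}\sum_l\theta_l(-1)^{a_l\cdot y}\ge\gamma\|\theta\|_1\ge\sum_l\theta_l\,\gamma x_l
\]
for every $\theta$. By the separation theorem, $\gamma x$ is a convex combination of the vectors $((-1)^{a_l\cdot y})_l$. Its weights define $\mu_x$.

(b) Use $q$ independent blocks of $m+1$ bits, and make the remaining bits uniform. In block $j$, give $(y_0,y)\in\F_2\times\F_2^m$ the probability
\[
2^{-m-1}\Big(1+\gamma(-1)^{y_0}\sum_{z\in\F_2^m}x_{j,z}(-1)^{z\cdot y}\Big).
\]
For uniform $x$, each of the $L$ sums appearing here exceeds $1/\gamma$ in absolute value with probability at most $2\exp(-1/(2^{m+1}\gamma^2))=1/(1536L)$. Outside the stated fraction, all the probabilities are therefore nonnegative. The Fourier coefficients of block $j$ are $1$ at the origin, $\gamma x_{j,z}$ at $(1,z)$, and $0$ elsewhere. Those of $\mu_x$ are products of these. Take $a_{j,z}$ to be $(1,z)$ on block $j$ and zero elsewhere.
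\end{proof}

\subsection{Estimating sums from parity queries}

\begin{lemma}\label{lem:parity}
Let $x\in\{\pm1\}^L$ be uniform. Split its coordinates into $g$ groups of equal size, and let $T(x)\in\mathbb R^g$ be the vector of group sums. Suppose that a randomized algorithm adaptively queries at most $L/4$ products of coordinates and outputs $\hat T$. Then $\|\hat T-T(x)\|_1\ge\sqrt{gL}/28$ with probability at least $1/768$.
\end{lemma}

\begin{proof}
Fix the algorithm's randomness, and identify $\{\pm1\}^L$ with $\F_2^L$. Given the answers, $x$ is uniform on an affine subspace of dimension at least $3L/4$. Each coordinate defines a linear form on the direction space of this subspace. These $L$ forms span the dual space, so they include at least $3L/4$ distinct nonzero forms. Consequently, at least $L/2$ coordinates have a nonzero form shared with no other coordinate. Each of them has conditional variance one and is conditionally uncorrelated with all other coordinates. The conditional variances of the group sums therefore add up to at least $L/2$.

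Let $x'$ be an independent copy of $x$ given the answers, and put $\Delta=T(x)-T(x')$. Then $\E\|\Delta\|_2^2$ is twice the expected sum of these conditional variances. Both $x$ and $x'$ are uniform, so a group sum has variance $L/g$ and fourth moment at most $3(L/g)^2$. Hence
\[
L\le\E\|\Delta\|_2^2\le2L,\qquad\E\|\Delta\|_4^4\le48L^2/g .
\]
H\"older's inequality gives
\[
\E\|\Delta\|_1\ge\frac{(\E\|\Delta\|_2^2)^{3/2}}{(\E\|\Delta\|_4^4)^{1/2}}\ge\sqrt{gL/48},
\]
while $\E\|\Delta\|_1^2\le2gL$. By the Paley--Zygmund inequality, $\|\Delta\|_1\ge\sqrt{gL}/14$ with probability at least $1/384$. On this event, $\hat T$ is at distance at least $\sqrt{gL}/28$ from $T(x)$ or from $T(x')$. The two alternatives have equal probability.
\end{proof}

\subsection{The optimal error}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
\textit{(Upper bound)} For $S\ge n$, use Theorem~\ref{thm:pooled}(a). For $S<n$, use Eq.~\eqref{eq:safe} if $\log 2M\le S$, and output zero otherwise.

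\textit{(Lower bound)} Let $L$ be the smallest power of two with $L\ge540S$. Let $g$ be the largest power of two with $g\le\min(\log_22M,L)$. Choose $c$ and $n_0$ so that $4\log_2L\le\nu$ throughout the stated range. Take $a_l$, $\mu_x$ and $\gamma$ from Lemma~\ref{lem:signs}, with a power of two $q$ chosen below. Split the indices $l$ into $g$ equal groups. For each $\eta\in\{\pm1\}^g$ with $\eta_1=1$, define
\[
O_\eta=\frac1L\sum_{j=1}^g\eta_j\sum_{l\in\text{group }j}G_{a_l},\qquad\text{so that}\qquad\tr(\rho_{\mu_x}O_\eta)=\frac\gamma L\,\eta\cdot T(x).
\]
There are $2^{g-1}\le M$ such observables, and we pad the list with repetitions. Let $V_l$ be a local Pauli basis diagonalizing $G_{a_l}$. These bases are distinct by Lemma~\ref{lem:code}. For $p$ uniform on them, every $O_\eta$ has a kernel with values $\pm1$.

Suppose that a protocol with $S$ settings achieves error $\epsilon$. Run it $135$ times and take the median of each estimate. This uses at most $L/4$ settings and fails with probability at most $e^{-135/18}<1/1536$. Choose $\hat T$ to minimize $\max_\eta|\hat o_\eta-\gamma\,\eta\cdot\hat T/L|$. On success, $\|\hat T-T(x)\|_1\le2\epsilon L/\gamma$. In both cases below, one product of coordinates of $x$ suffices to simulate any number of shots with a given setting. Allowing for the exceptional $x$ of Lemma~\ref{lem:signs}(b), the simulation fails with probability less than $1/768$. Lemma~\ref{lem:parity} then forces
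\begin{equation}\label{eq:lower}
\epsilon\ge\frac\gamma{56}\sqrt{\frac gL}.
\end{equation}

First let $\V=\{V_1,\dots,V_L\}$. Use Lemma~\ref{lem:signs}(a), with $q$ the largest power of two not exceeding $\min(\nu/2,L/2)$. The outcome distribution of $V_l$ depends only on $x_l$. Equation~\eqref{eq:lower} reads $\epsilon=\Omega(\sqrt{qg}/L)$, which is the lower bound in Eq.~\eqref{eq:optimal}.

Now let $\V$ contain all local Pauli bases. Use Lemma~\ref{lem:signs}(b), with $q$ the largest power of two not exceeding $\min(\nu/\log_2(2L),L/2)$. Each basis reveals at most one Fourier coefficient, and hence at most one product of coordinates. Compared with the first case, $q$ is smaller by at most a factor $\bigO(\log2S)$, and $\gamma$ has an additional factor $\Omega(1/\sqrt{\log2S})$. The bound loses a factor $\bigO(\log2S)$ in total.
\end{proof}

\subsection{Linear protocols and fixed lists}

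\begin{proof}[Proof of Proposition~\ref{prop:linear}]
(a) Take $m=\lfloor(\nu-1)/2\rfloor$ and $L=2^m$, so that $S\le L/4$. Use the vectors $a_l=(1,z,z^3)$, the corresponding bases $V_l$, and the observable $O=\frac1L\sum_lG_{a_l}$. Let $\rho_y$ be the state~\eqref{eq:states} for the point mass at $y$. In this state $G_{a_l}$ has the definite value $\chi_l(y)=(-1)^{a_l\cdot y}$, so the shot variance is zero.

The outcome distribution of $V_l$ depends only on $\chi_l(y)$. For each shot we may therefore draw in advance one outcome for each of its two values. The output of a linear protocol then takes the form $c_0+\sum_lc_l\chi_l(y)$, where the random coefficients are independent of $y$ and at most $S$ of $c_1,\dots,c_L$ are nonzero. Its error is
\[
F(y)=c_0+\sum_l(c_l-1/L)\chi_l(y).
\]
Let $\theta$ be the coefficient vector of $F$, including $c_0$. Four elements of $\{0,a_1,\dots,a_L\}$ sum to zero only if they are equal in pairs, since the first bit forces an even number of them to be nonzero. Thus Eq.~\eqref{eq:fourth} holds for uniform $y$.

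Suppose that for every $y$ the error is at most $1/(8\sqrt{S+1})$ with probability at least $9/10$. Then $|F(0)|\le1/2$ with probability at least $9/10$. On this event,
\[
c_0+\sum_{l\ge1:\,c_l\ne0}(c_l-1/L)\ge F(0)+1-S/L\ge1/4,
\]
so $\|\theta\|_2\ge1/(4\sqrt{S+1})$. By Paley--Zygmund, $|F(y)|>\|\theta\|_2/2$ for at least a fraction $3/16$ of all $y$. The failure probability averaged over $y$ is thus at least $27/160>1/10$, a contradiction.

(b) Use the first instance in the proof of Theorem~\ref{thm:optimal}, with $M=1$. Let $x$ and $x'$ agree on the coordinates read by the list, and let them equal $+1$ and $-1$, respectively, on all others. The two states give identically distributed data, while their expectation values differ by at least $\gamma$. The error is therefore at least $\gamma/2=\Omega(\sqrt{\min(n,S)/S})$.
\end{proof}

\section{\label{app:applications}Details of the applications}

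\subsection{Fidelities from random Clifford circuits}

\begin{lemma}\label{lem:stabilizer}
Let $|\phi\rangle$ be a uniformly random $n$-qubit stabilizer state, and let $X_\sigma=2^n\langle\phi|\sigma|\phi\rangle$. For every state $\sigma$ and integer $t\ge1$, we have $\E X_\sigma^{t+1}\le e\,2^{t(t+1)/2}$.
\end{lemma}

\begin{proof}
By convexity it suffices to treat pure states. Let $f_n$ be the largest value of $\E X_\sigma^{t+1}$ on $n$ qubits, with $f_0=1$. To draw $\phi$, choose a uniformly random signed nonidentity Pauli string $P$, and then a uniformly random stabilizer state in its $+1$ eigenspace. The resulting distribution is Clifford invariant and hence uniform. A Clifford unitary identifies the eigenspace with $n-1$ qubits. Thus $X_\sigma=(1+x)X_{\sigma'}$, where $x=\tr(\sigma P)$ and $\sigma'$ is the normalized projection of $\sigma$, chosen arbitrarily if $x=-1$.

The variable $x\in[-1,1]$ is symmetric, with $\E x^2=1/(2^n+1)$. Only even powers survive in the binomial expansion, so $\E(1+x)^{t+1}\le1+2^t\E x^2\le1+2^{t-n}$. Hence $f_n\le\prod_{m=1}^n(1+2^{t-m})$. The factors with $m\le t$ contribute at most $2^{t(t+1)/2}$, and the others at most $e$.
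\end{proof}

For a pure target $\psi$, the kernel $\K(V,b)=(2^n+1)|\langle b|V|\psi\rangle|^2-1$ is unbiased and has $\Vmax\le3$~\cite{hkp}. With $|\phi\rangle=V^\dagger|b\rangle$, it obeys $|\K|\le\max(1,2X_\psi)$. When $\sigma$ is measured, $\phi$ has density $X_\sigma$ with respect to the uniform distribution. H\"older's inequality and Lemma~\ref{lem:stabilizer} give, for integers $t\ge2$,
\[
\E|\K|^t\le1+2^t\,\E_\phi\big[X_\sigma X_\psi^t\big]\le1+e\,2^{t(t+3)/2}\le2^{t(t+5)/2}.
\]
Corollary~\ref{cor:moments} thus applies with $\kappa=2^{(t+5)/2}$, for which $(\kappa/\epsilon)^{t/(t-1)}\le2^{t+5}\epsilon^{-1-1/(t-1)}$. For $\epsilon<1$, the choice $t=1+\lceil\sqrt{\log_2(1/\epsilon)}\rceil$ proves Eq.~\eqref{eq:clifford}.

\subsection{Energy densities}

Suppose that $\K=\frac1J\sum_j\K^{(j)}$ with $|\K^{(j)}|\le Q$. By a local kernel we mean that the operator $A_V^{(j)}$, built from $\K^{(j)}$ as in Eq.~\eqref{eq:A}, acts on a set of $k$ qubits that does not depend on $V$, and has mean $H_j$. Let $\rho_j$ be the reduced state on that set. Run Eq.~\eqref{eq:procedure}, rescaled by $Q$, in dimension $J2^k$ with the matrices $A_V=\bigoplus_jA_V^{(j)}$ and with $\sigma_1$ maximally mixed. All the models $\sigma_s$ are block diagonal, which gives the stated cost per update.

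The comparison state $\tau=\frac1J\bigoplus_j\rho_j$ satisfies $\tr(\tau A_V)=\E[\K\,|\,V]$ and $D(\tau\|\sigma_1)\le k\ln2$. Proposition~\ref{prop:general} therefore gives Eq.~\eqref{eq:main} with $k\ln2$ in place of $D$. Finally, suppose that given $V$ each $\K^{(j)}$ is correlated with at most $\chi$ of the terms, counting itself. Each covariance is at most $Q^2$, so $\Vshot[\K]\le\chi Q^2/J$. This gives the shot count in the main text.

\end{document}
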